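# The Knapsack Problem with Conflict Graphs: A Conditional Dichotomy for Hereditary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the 0-1 knapsack problem with a conflict graph from an arbitrary hereditary class. Call the class *bipartite-separable* if its bipartite members with $m$ edges have treewidth $O(m^{1-\gamma})$ for some $\gamma>0$. For every such class we give a randomized approximation scheme with running time $2^{\mathrm{poly}(\log n,1/\varepsilon)}$, up to a factor polynomial in the input length. We also give a randomized exact algorithm that is strongly subexponential in $n$ and pseudo-polynomial in the numerical data. For every other hereditary class, no such exact algorithm exists under the non-uniform Exponential Time Hypothesis. If the Small Set Expansion Hypothesis also holds, no such approximation scheme exists either. The main tool is a removal lemma for induced trees through three given vertices.

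## 1 Introduction

An instance of the *knapsack problem with conflict graph* (KCG) consists of $n$ items with nonnegative integer profits $p_j$ and weights $w_j$, a capacity $c$, and a graph $G=(V,E)$ on the items:

$$\max\ \sum_{j} p_jx_j\quad\text{s.t.}\quad \sum_{j} w_jx_j\le c,\qquad x_i+x_j\le 1\ \ (ij\in E),\qquad x\in\{0,1\}^n .$$

We write $P$ for the sum of all profits.

Pferschy and Schauer [18] set out to find the classes of conflict graphs on which KCG is tractable. They obtained pseudo-polynomial algorithms and FPTASs for bounded treewidth and for chordal graphs. They also observed that KCG is strongly NP-hard on bipartite graphs, although the independent set problem is easy there. We show that these two ingredients, treewidth and bipartite graphs, lead to a classification of all *hereditary* classes, that is, classes closed under vertex deletion.

**Definition.** A hereditary class $\mathcal C$ is *bipartite-separable* if there are $a,\gamma>0$ such that every bipartite graph in $\mathcal C$ with $m$ edges has treewidth at most $a\,m^{1-\gamma}$.

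**Theorem 1** *Let $\mathcal C$ be a hereditary class of conflict graphs.*

*(a) If $\mathcal C$ is bipartite-separable, then KCG on $\mathcal C$ has*

- *a randomized exact algorithm with running time $2^{O(n^{1-\gamma})}(P+c)^{O(1)}$ for some $\gamma>0$, and*
- *a randomized $(1-\varepsilon)$-approximation scheme with running time $2^{(\varepsilon^{-1}\log n)^{O(1)}}$ times a polynomial in the input length.*

*(b) Otherwise, assuming the non-uniform ETH, there is no such exact algorithm for any $\gamma>0$. Assuming in addition the SSEH, there is no such approximation scheme.*

Part (a) is unconditional. The hypotheses in part (b) are used in the following form.

- *Non-uniform Exponential Time Hypothesis* (ETH, cf. [11]). There is $\zeta>0$ such that, for all large $s$, circuits deciding 3-SAT with at most $s$ variables and $s$ clauses have size at least $2^{\zeta s}$. We need this form because a class may contain hard graphs only at scattered sizes, with no way to construct them.
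- *Small Set Expansion Hypothesis* (SSEH, [20]). We use only this special case. For some $\beta\in(0,1/2]$ it is NP-hard, given a $d$-regular graph on $N$ vertices, to distinguish whether the least number of edges leaving a set of $\beta N$ vertices is at most $d\beta N/3$ or at least $2d\beta N/3$.

The condition is easy to check in many cases. The bipartite members of chordal and of even-hole-free graphs are forests, and those of claw-free graphs consist of paths and cycles. Every class excluding a fixed induced minor is bipartite-separable by [12]. This includes the planar graphs, so part (a) cannot be improved to an FPTAS unless P = NP. Part (b) concerns schemes whose exponent is polynomial in $1/\varepsilon$, and it does not exclude a worse dependence on $\varepsilon$. The classification is specific to KCG: without the capacity constraint, the class of all bipartite graphs would be easy.

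Earlier work on KCG treats individual classes. There are approximation schemes for weakly chordal and planar graphs [19], bounded clique-width [10] and line graphs [1]. Doron-Arad and Shachnai [6] showed that the best ratio on bipartite graphs is 2 under the SSEH.

The closest results concern maximum weight independent sets. Bonnet and Chang [2] gave a quasi-polynomial approximation scheme when *all* members of the class have treewidth $O(m^{1-\gamma})$. This fails already for line graphs. Chudnovsky, Pilipczuk, Pilipczuk and Thomassé [4] gave such a scheme for graphs without a fixed subdivided claw. We take from [4] the recursion over extended strip decompositions and their encoding by matchings. The sampling of paths from a flow is due to Korhonen and Lokshtanov [12] and is also used in [2]. Restrictions on bipartite induced subgraphs were used for counting by Dyer, Greenhill and Müller [8]. Lower bounds for arbitrary classes through embeddings follow the approach of Marx [15].

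The main new tool is Theorem 2 in Section 2. Sections 3 and 4 prove part (a), and Section 5 proves part (b).

## 2 Induced Trees through Three Vertices

### 2.1 Definitions

Two vertex sets *touch* if they intersect or are joined by an edge. Otherwise they are *anticomplete*. $N[U]$ denotes the closed neighborhood of $U$. Throughout, $n\ge2$ and $\log$ has base 2.

An *extended strip decomposition* $(H,\eta)$ of $G$, or *decomposition* for short, consists of a graph $H$ and a partition of $V(G)$ into possibly empty sets $\eta(x)$, $\eta(xy)$, $\eta(xyz)$. These are indexed by the vertices, edges and triangles of $H$. Each *strip* $\eta(xy)$ has two specified subsets $\eta(xy,x)$ and $\eta(xy,y)$. The *junction* at $x$ is $J_x=\bigcup_y\eta(xy,x)$. We require:

- Two vertices of a junction that lie in different strips are adjacent.
- Every other edge between different parts joins $\eta(x)$ to $J_x$, or joins $\eta(xyz)$ to $\eta(xy,x)\cap\eta(xy,y)$ for some edge $xy$ of the triangle.

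A vertex $z$ is *peripheral* if $J_t=\{z\}$ for some vertex $t$ of degree one in $H$. The *particles* are the sets $\eta(x)$, the sets $\eta(xyz)$, and for every edge $xy$:

- the *interior* $\eta(xy)\setminus(J_x\cup J_y)$;
- the *half at $x$*, namely $\eta(x)\cup(\eta(xy)\setminus J_y)$, and likewise at $y$;
- the *full particle* $\eta(x)\cup\eta(y)\cup\eta(xy)\cup\bigcup_z\eta(xyz)$.

We use the following results in the form given in [14, Theorems 6 and 9].

**Lemma 1** *(i) (Chudnovsky and Seymour [5]) Given three vertices of an $n$-vertex graph, one finds in polynomial time an induced tree containing them, or a decomposition with $|V(H)|\le 2n$ in which all three are peripheral.*

*(ii) ([4]) No particle touches three pairwise anticomplete induced paths each of which has a peripheral end.*

The next lemma is the usual region growing argument [13]. Put $L(\sigma)=\lceil 8\sigma^{-1}\ln 3n\rceil$.

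**Lemma 2** *Let $G$ have at most $n$ vertices, a nonnegative measure $\mu$, and integer vertex lengths $\lambda\ge1$ with $\sum_v\mu(v)\lambda(v)\le2$. For $0<\sigma<1$ one can compute $X$ with $\mu(X)\le\sigma$ such that any two vertices of a component of $G-X$ are joined inside it by a path of length at most $L(\sigma)$.*

**Proof:** Choose a root. Let $d(v)$ be the length of a shortest path from the root to $v$, counting both ends. Put
$$B_j=\{v:d(v)\le j\},\qquad S_j=\{v:d(v)-\lambda(v)\le j<d(v)\},\qquad V_j=\tfrac1n+\sum_{i<j}\mu(S_i).$$
Then $S_j$ contains all neighbors of $B_j$ outside $B_j$, and $V_j\le 1/n+\sum_{v\in B_j\cup S_j}\mu(v)\lambda(v)\le3$. The first $j$ with $\mu(S_j)\le\sigma V_j/3$ satisfies $(1+\sigma/3)^j\le3n$, so $2j\le L(\sigma)$. Add $S_j$ to $X$, remove $B_j\cup S_j$, and repeat. The chosen values $V_j$ sum to at most 3. □

### 2.2 The Removal Lemma

Lemma 1(i) gives no control over the size of the tree, whereas our hypothesis only excludes small structures. The following theorem closes this gap.

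**Theorem 2** *Let $G$ have at most $n$ vertices, let $z_1,z_2,z_3$ be distinct vertices, let $\nu$ be a probability measure on $V(G)$, and let $0<\sigma<1$. There is $\Lambda=O((\sigma^{-1}\log n)^3)$ with the following property. If no induced tree with at most $\Lambda$ vertices contains $z_1,z_2,z_3$, then one finds in time $n^{O(\Lambda)}$ a set $X$ with $\nu(X)\le\sigma$ such that no induced tree of $G-X$ contains them.*

**Proof:** The set $X$ is the union of four deletions, each of measure at most $\sigma/4$. Put $L=L(\sigma/4)$.

*First deletion.* Apply Lemma 2 with unit lengths. We may assume that the $z_i$ remain in one component, and we rename this component $G$.

Attach a new pendant vertex $z_i^*$ to each $z_i$. A *leg* is a path that starts at some $z_i^*$ and otherwise lies in $G$. For $C\subseteq V(G)$, let $f_k(C)$ be the least total number of vertices in $k$ pairwise anticomplete legs that all touch $C$, or $\infty$ if there are none. We have $f_2(z_i)\le L+1$. Three such legs for a single vertex $u$ yield an induced tree through the $z_i$, so $f_3(u)>\Lambda$.

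*Local decompositions.* Let $W\subseteq V(G)$ contain the $z_i$, with $|W|\le\Lambda$. By Lemma 1(i), $G[W]$ has a decomposition with $J_{t_i}=\{z_i\}$. Extend it by pendant edges $t_it_i^*$ whose strips $\{z_i^*\}$ lie in both junctions. We call the $t_i^*$ *sources*. For a vertex $v$ in a strip, $e(v)$ denotes the corresponding edge of $H$, viewed as a pair of vertices.

A *rung* of $xy$ is a path in $\eta(xy)$ from $\eta(xy,x)$ to $\eta(xy,y)$. The *length* of $xy$ is the least number of vertices in a rung, or $\infty$ if there is none. Rungs chosen along a path of $H$ form a connected set, and disjoint paths give anticomplete sets.

A *$k$-linkage to $Y\subseteq V(H)$* consists of $k$ disjoint paths from sources to $Y$, each cut off at its first vertex in $Y$. In any subgraph of $H$, the sets of ends of disjoint paths from the sources are the independent sets of a matroid [17]. A leg *reaches* $x$ if it meets $J_x$.

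In (A)–(C), all given legs and vertices lie in $W\cup\{z_1^*,z_2^*,z_3^*\}$.

**(A)** *A leg that reaches $x$ contains a rung for every edge of some path from its source to $x$, and it reaches all vertices of that path. Anticomplete legs reach no common vertex.*

Suppose $x$ is not the source. Let $q\in\eta(xy,x)$ be the first vertex of the leg in $J_x$, and go back along the leg inside $\eta(xy)$ as far as possible, to $q'$. If $q'$ is the start of the leg, then $y$ is the source.

Otherwise the predecessor of $q'$ is not in $J_x$. It is not in $\eta(x)$ either, since that set can be entered only from $J_x$. So it lies in $J_y$, in $\eta(y)$, or in some $\eta(xyz)$. A set $\eta(xyz)$ can be entered only from a vertex lying in two of $J_x,J_y,J_z$. In all three cases $q'\in\eta(xy,y)$, and the leg met $J_y$ before $q'$.

Thus the leg contains a rung of $xy$. Calling $y$ the parent of $x$ and iterating gives the path. If two anticomplete legs reach $x$, they meet $J_x$ in the same strip, so they give $x$ the same parent. Iterating leads to a common source, which is impossible.

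**(B)** *Suppose two anticomplete legs with $s$ vertices in total touch $v\in W$. Then $v$ lies in a strip $\eta(xy)$. One leg reaches $x$ but not $y$, and the other reaches $y$ but not $x$. The edge $xy$ lies on a path of length at most $s+1$ between two sources.*

A leg touching $\eta(x)$ reaches $x$. A leg touching $\eta(xyz)$ reaches two of $x,y,z$, and a leg touching $\eta(xy)$ reaches $x$ or $y$. Together with (A), this proves the first two assertions.

Consider the leg that reaches $x$. If $v\notin J_x$, then this leg touches $v$ from inside $\eta(xy)$, because it avoids $J_y\cup\eta(y)$. So it contains a path in $\eta(xy)\setminus J_y$ from $\eta(xy,x)$ to a neighbor of $v$. We call this path the *stub* of $v$ at $x$. If $v\in J_x$, the stub is empty. The two stubs and $v$ contain a rung of $xy$, and (A) supplies the rest of the path.

**(C)** *Suppose that each of $u,v$ is touched by two anticomplete legs with at most $\rho$ vertices in total. Three anticomplete legs touching $\{u,v\}$, with $s$ vertices in total, give a 3-linkage to $e(u)\cup e(v)$ of length at most $s$. In particular $e(u)\ne e(v)$ in that case. Conversely, such a linkage of length $s$ gives $f_3(\{u,v\})\le s+2\rho$.*

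The first part follows from (A). For the converse, take shortest rungs along the three paths. To a path ending at $x$, append the stub at $x$ of $u$ if $x\in e(u)$, and that of $v$ otherwise. The three resulting connected sets touch $\{u,v\}$, and no two of them meet a common junction. Two of them share a strip only in the two stubs of one vertex, which are anticomplete. Hence the three sets are pairwise anticomplete.

*Second deletion.* Among the first $\lceil4/\sigma\rceil$ numbers $8L,12L,16L,\dots$ choose $\rho$ such that the vertices with $\rho-4L<f_2(v)\le\rho$ have measure at most $\sigma/4$. Delete them. Put $R=\{v:f_2(v)\le\rho-4L\}$, which contains the $z_i$. Call $v$ *remote* if $f_2(v)>\rho$. All values $f_k$ continue to refer to $G$.

*Third deletion.* Apply Lemma 2 with unit lengths to the graph induced by the remote vertices.

*Fourth deletion.* Put
$$\Delta=3\rho\lceil\log n\rceil+6\rho,\qquad h=\lceil4\sigma^{-1}\log n\rceil .$$
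Let $\Lambda$ be $20h\Delta$, evaluated at the largest possible $\rho$. This bounds the size of every set $W$ used below. Each such set is understood to contain the $z_i$ and the vertices under discussion.

For $u,v,w\in R$ with $f_3(\{u,w\})\le h\Delta$ we have
$$\min\{f_3(\{u,v\}),f_3(\{v,w\})\}\le f_3(\{u,w\})+3\rho. \tag{1}$$
Indeed, let $W$ contain optimal legs for $f_3(\{u,w\})$ and for the three values of $f_2$. Form the union of the 3-linkage to $e(u)\cup e(w)$ and the 2-linkage to $e(v)$. By matroid exchange, this union contains a 3-linkage to $e(v)$ plus one vertex of $e(u)\cup e(w)$. Now apply (C).

Let $\Gamma_\tau$ be the graph on $R$ in which $u,v$ are adjacent if $f_3(\{u,v\})>\tau$. For each $\tau\in\{\Delta,2\Delta,\dots,h\Delta\}$ and each component of $\Gamma_{\tau-\Delta}$, mark all its vertices outside one largest component of $\Gamma_\tau$. When a vertex is marked, its component shrinks by at least half. So each vertex is marked for at most $\log n$ values of $\tau$. Choose $\tau$ for which the marked vertices have measure at most $\sigma/4$, and delete them.

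The remaining components of $\Gamma_\tau$ are called *classes*. By induction on $j$, (1) shows that vertices at distance at most $2^j$ in $\Gamma_\tau$ satisfy $f_3>\tau-3\rho j$. Therefore
$$f_3(\{u,v\})>\tau-\Delta+6\rho\ \text{ within a class},\qquad f_3(\{u,v\})\le\tau-\Delta\ \text{ between classes}. \tag{2}$$
We also let each $z_i^*$ form a class of its own. This completes the construction of $X$. Only values of $f_2$ and $f_3$ up to $\Lambda$ are needed, and exhaustive search finds them.

**(D)** *If nonadjacent vertices $a,b\in R\setminus X$ have neighbors in the same component of the remote vertices of $G-X$, then they are in the same class.*

Suppose not. Take an induced $a$–$b$ path whose interior $M$ consists of at most $L$ remote vertices. Let $W$ contain this path and optimal legs for $f_2(a)$, $f_2(b)$ and $f_3(\{a,b\})$. Let it also contain a path of at most $L$ vertices from $z_1$ to the neighbor of $a$ in $M$. By (C), $a$ and $b$ lie in different strips.

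An induced path cannot pass from one strip to another through a set $\eta(x)$ or $\eta(xyz)$, because the vertices before and after the passage would be adjacent. So our path has an edge between two different strips. Let $qq'$ be the first one, with $q,q'\in J_x$ and $e(q)=e(a)=xy$. No vertex before $q$ lies in $J_x$, since it would be adjacent to $q'$. Hence all these vertices lie in $(\eta(xy)\setminus J_x)\cup\eta(y)$.

*Case 1: $q\ne a$.* The leg of $a$ that reaches $x$ contains rungs along a path to $x$, and these touch $q$. The other leg, extended by the path from $a$ to the predecessor of $q$, also touches $q$. The rungs avoid $\eta(xy)$ and $J_y$, so the two sets are anticomplete. This gives $f_2(q)\le\rho-3L$, although $q$ is remote. The same argument applies from the side of $b$.

*Case 2: the first edge of the path lies in a junction $J_x$ and the last edge in a junction $J_{x'}$.* Here $x\in e(a)$ and $x'\in e(b)$. We have $x\ne x'$, because $a$ and $b$ are nonadjacent and lie in different strips.

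By (A), a path of length at most $L+1$ joins a source to $\{x,x'\}$. By symmetry we may assume that it ends at $x$ and avoids $x'$. By (B), $x'$ lies on a path $\Pi$ of length at most $\rho-4L+1$ between two sources. Follow the first path from $x$. If it meets $\Pi$, continue along $\Pi$ away from $x'$, and send $x'$ in the opposite direction. In either case we get a 2-linkage to $\{x,x'\}$ of length at most $\rho-3L+2$.

Let $Y\supseteq\{x,x'\}$ consist of the vertices of $H$ whose junctions meet $M$. Cut the two paths off at $Y$, and take shortest rungs along them. Both resulting sets touch $M$. To see this, let $y'y$ be the last edge of one path, so that $y\in Y$ and $y'\notin Y$. If $M$ met $J_y$ only in the strip $\eta(y'y)$, then the connected set $M$ would be confined to $\eta(y'y)\cup\eta(y)$, giving $|Y|=1$. So $M$ meets $J_y$ in another strip and touches the last rung.

We obtain two anticomplete legs, which we stop as soon as they touch $M$. Take a shortest subpath of $M$ that touches both. Add all of it except its far end to the first leg. That end then has $f_2\le\rho-2L+2\le\rho$, although it is remote. This proves (D).

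**(E)** *Let $K\subseteq R$ be a class, and let $a_jb_j$ for $j=1,2,3$ be edges with $a_j\in K$ and $b_j$ in another class. Then for some $i\ne j$ both $a_ib_j$ and $a_jb_i$ are edges, and $b_i,b_j$ are adjacent or in the same class.*

Let $W$ contain optimal legs for $f_2$ of those of the six vertices that lie in $G$. Let it also contain optimal legs for $f_3$ of all pairs of them from different classes. By (C), vertices from different classes lie in different strips. So $a_j,b_j\in J_{x_j}$ for some $x_j\in e(a_j)\cap e(b_j)$. It suffices to show that two of the $x_j$ coincide.

Put $Y=e(a_1)\cup e(a_2)\cup e(a_3)$. There is no 3-linkage to $Y$ of length at most $\tau-\Delta+3\rho$. Otherwise the exchange argument for (1) would give $f_3(\{a_1,a_j\})\le\tau-\Delta+6\rho$ for some $j$, contradicting (2).

By (B), there is a 2-linkage $\mathcal L$ to $Y$ of length at most $\rho$. We claim that every $x_j$ is one of its two ends in $Y$. Suppose not, so that $x_j$ is not on $\mathcal L$. If $b_j=z_i^*$, then $x_j=t_i$, and the edge $t_i^*t_i$ extends $\mathcal L$ to a short 3-linkage, which is impossible.

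Otherwise let $H_0$ be the union of $\mathcal L$, the edge $e(b_j)$, and a 3-linkage to $e(a_j)\cup e(b_j)$ of length at most $\tau-\Delta$. Its total length is at most $\tau-\Delta+2\rho$, so it has no 3-linkage to $Y$. By Menger's theorem, two vertices meet all paths in $H_0$ from the sources to $Y$. Both lie on $\mathcal L$, so neither is $x_j$. Then they also meet all paths from the sources to the other end of $e(b_j)$. This contradicts the 3-linkage to $e(a_j)\cup e(b_j)$, and (E) follows.

*Conclusion.* Suppose $G-X$ has an induced tree through the $z_i$. Then there is an induced subdivided claw $T$ with leaves $z_1^*,z_2^*,z_3^*$ and all other vertices in $G-X$. Color its non-remote vertices by their classes. By (D), each component formed by its remote vertices has all its neighbors in $T$ in one class, and we give it that color. So every edge of $T$ between two colors joins two classes.

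Call a subpath $q\,r\,q'$ of $T$ a *bounce* if $q,q'$ are in the same class and $r$ is in another class. On each branch of $T$, take the first edge that leaves the color of the center, and apply (E). Since $T$ is an induced tree, we obtain a bounce whose middle vertex is the center.

Now let $q\,r\,q'$ be any bounce. Walk from $q$ away from $r$ to a leaf, and let $ab$ be the first edge leaving the color of $q$. Define $a'b'$ in the same way from $q'$. Apply (E) to $qr$, $ab$ and $a'b'$. The vertex $b'$ is adjacent to neither $q$ nor $a$, so the pair given by (E) consists of $qr$ and $ab$. This forces $a=q$, with $r$ and $b$ in the same class. Hence $r\,q\,b$ is a bounce. Repeating in the direction of $b$ gives an infinite walk in $T$ that never turns back, a contradiction. □

## 3 Bipartite-Separable Graphs as Conflict Graphs

### 3.1 Balanced Decompositions

Put $\theta=10^{-5}$. Let $\mu$ be a positive probability measure on $V(G)$. A *$\sigma$-split* is a set $X$ with $\mu(X)\le\sigma$, together with a decomposition of $G-X$ that has $|V(H)|\le2n$ and in which every particle has measure at most $1-\theta$. Running times in this subsection omit a factor polynomial in the encoding length of $\mu$.

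**Lemma 3** *There is an absolute constant $b_0$ with the following property. Let $G$ have at most $n$ vertices, let $0<\sigma<1/2$, and put $\ell=\sigma^{-1}\log n$. Let $F$ be a graph with $k$ vertices and maximum degree at most three. Suppose that $\mu(N[v])\le\delta:=(k\ell)^{-b_0}$ for all $v$. Then at least one of the following holds:*

- *$G$ has an induced subdivision of $F$ with $O(k\ell^6)$ vertices in which every edge is subdivided;*
- *a $\sigma$-split can be computed in time $n^{O(1/\delta)}$.*

**Proof:** *Routing.* Put $L=L(\sigma)$. Introduce a variable $x_Q\ge0$ for every oriented path $Q$ with at most $L$ vertices, and consider the linear system
$$\sum_{Q\text{ from }s\text{ to }t}x_Q\le\mu(s)\mu(t)\ \ \forall s,t,\qquad \sum_Qx_Q\ge1-2\theta,\qquad \sum_{Q\ni v}x_Q\le L\mu(v)\ \ \forall v .$$

Suppose it is infeasible. By Farkas' lemma there is $y\ge0$ with $\sum_v\mu(v)y(v)\le1$ such that every $x$ satisfying the first two conditions has $\sum_Qx_Q\,y(Q)>L$. Apply Lemma 2 with $\lambda=1+\lfloor y\rfloor$. If some component had measure above $1-\theta$, routing its pairs along short paths would contradict the choice of $y$. So the components form a $\sigma$-split with edgeless $H$.

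Now suppose $x$ is feasible. Let $Q(s,t)$ be the random path that equals a given $s$–$t$ path $Q$ with probability $x_Q/(\mu(s)\mu(t))$, and is empty with the remaining probability. Let $Q(s)$ be $Q(s,t)$ for $t$ drawn from $\mu$.

If $s$ is also drawn from $\mu$, then $Q(s)$ is empty with probability at most $2\theta$, and it touches a fixed set $U$ with probability at most $L|U|\delta$. Call $s$ *good* if $Q(s)$ is empty with probability at most $1/10$. A random $s$ is good with probability at least $1-20\theta$.

Let $\Lambda=O(\ell^6)$ be given by Theorem 2 for the parameter $\sigma'=\sigma/(100(1+6L))$. Put
$$\tau=\frac1{20k^2(\Lambda+3L)},\qquad r=\lceil\tau^{-1}\ln 1000n\rceil,\qquad M=(r+3)L .$$

A *probe* is generated as follows. Draw $s,t,t'$ independently from $\mu$. Let $Y$ be the union of $\{s\}$ and $r$ independent copies of $Q(s)$, each with a fresh endpoint. Draw $Q=Q(s,t)$ and $Q'=Q(t,t')$. The set $Y\cup Q\cup Q'$ has at most $M$ vertices and touches a fixed set $U$ with probability at most $M|U|\delta$.

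Call $Y$ *covering* if $N[Y]$ contains every vertex that $Q(s)$ touches with probability at least $\tau$. This fails with probability at most $n(1-\tau)^r\le1/1000$.

*Building claws.* A *claw* consists of a center and three *arms*, with at most $\Lambda+3L$ vertices in total. The arms are connected, pairwise anticomplete, avoid the center, and contain a neighbor of it. Every arm $B$ comes with a good vertex $s_B\in B$ and a covering set $Y_B$ for it. We build $k$ claws one at a time, maintaining three conditions:

1. Different claws are anticomplete.
2. $N[Y_B]$ contains no vertex of any claw outside $B$ and its center.
3. For distinct arms $B,B'$, independent copies of $Q(s_B)$ and $Q(s_{B'})$ touch with probability at most $\tau$.

Let $U$ be the union of the claws and the sets $Y_B$ built so far. Draw three independent probes, indexed by $i=1,2,3$. Let $\mathcal E$ be the event that all of the following hold:

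- every $s_i$ is good, every $Y_i$ is covering, and all $Q_i,Q_i'$ are nonempty;
- the probes are anticomplete to $U$ and to each other, and each $Q_i'$ is anticomplete to $Y_i$;
- condition 3 still holds when $s_1,s_2,s_3$ are included.

Note that $Y_i$ and $Q_i'$ are independent. Using Markov's inequality for the last item, $\mathcal E$ fails with probability at most
$$3(24\theta+0.001)+O\big(M(|U|+M)\delta+kL^2\delta/\tau\big).$$
All quantities multiplying $\delta$ are polynomial in $k\ell$, so this is at most $0.01$ for large $b_0$. Fix $s_i,t_i,Y_i,Q_i$ so that $\mathcal E$ has conditional probability at least $0.99$. The $t_i'$ are still independent samples from $\mu$.

Let $z_i$ be the last vertex of $Q_i$ in $N[Y_i]$. Since $t_i\notin N[Y_i]$, we have $z_i\notin Y_i$. Put
$$X_0=N[U\cup Y_1\cup Y_2\cup Y_3]\setminus\{z_1,z_2,z_3\}.$$
For large $b_0$ we have $\mu(X_0)\le\sigma/2$. Let $C_i$ consist of $Q_i'$ and the part of $Q_i$ from $z_i$ onward. On $\mathcal E$, the $C_i$ are connected, pairwise anticomplete, and disjoint from $X_0$.

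*Case 1: $G-X_0$ has an induced tree $T$ with at most $\Lambda$ vertices through $z_1,z_2,z_3$.* Let $u$ be the vertex common to the three paths of $T$ between them. As the $i$-th arm, take the $u$–$z_i$ path of $T$ without $u$, together with a path of at most $L$ vertices in $Y_i$ from $s_i$ to a neighbor of $z_i$. The tree avoids $N[U]$ and meets $N[Y_i]$ only in $z_i$. Hence we get a new claw with center $u$, and conditions 1–3 persist.

*Case 2: there is no such tree.* The measure $\mu(v)+\Pr[v\in C_1\cup C_2\cup C_3]$ has total mass at most $1+6L$. Normalize it on $G-X_0$ and apply Theorem 2 with $\sigma'$. The resulting set $X_1$ has $\mu(X_1)\le\sigma/100$, and it meets $C_1\cup C_2\cup C_3$ with probability at most $0.01$. In particular it contains no $z_i$.

Lemma 1(i) gives a decomposition of $G-X_0-X_1$ in which the $z_i$ are peripheral. Suppose a particle has measure above $1/2$. With probability at least $1/8-0.02>0$ it contains all three $t_i'$, the event $\mathcal E$ holds, and the $C_i$ avoid $X_1$. Induced $z_i$–$t_i'$ paths in the $C_i$ then contradict Lemma 1(ii). So we have a $\sigma$-split.

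To compute it, try all choices of the set $U\cup Y_1\cup Y_2\cup Y_3$, the paths $Q_i$ and the vertices $z_i$, and check each result. This takes time $n^{O(1/\delta)}$ for large $b_0$.

*Linking the claws.* Suppose Case 2 never occurs. Assign the $k$ claws to the vertices of $F$, and distinct arms to the edges at each vertex. For an edge with arms $B,B'$, draw $t$ from $\mu$ and then draw $Q(s_B,t)$ and $Q(s_{B'},t)$. Condition on both being nonempty, an event of probability at least $0.8$. Do this independently for all edges.

By condition 2, the path from $s_B$ touches a given claw vertex outside $B$ and its center with probability at most $\tau/0.8$. By condition 3, two given paths of different edges touch with probability at most $\tau/0.64$. There are at most $3k^2(\Lambda+3L)$ events of the first kind and $9k^2/2$ of the second. So for some outcome none occurs.

In this outcome no path contains a center, since it would touch all three arms there. For each edge of $F$, the two arms and the two paths form a connected set that touches exactly the two corresponding centers. These sets are pairwise anticomplete. Induced paths through them give the required subdivision. □

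**Theorem 3** *For every bipartite-separable class $\mathcal C$ there is $b\ge1$ with the following property. Let $G\in\mathcal C$ have at most $n$ vertices, let $0<\sigma<1/2$, and put $\delta=(\sigma/\log n)^b$. If $\mu(N[v])\le\delta$ for all $v$, then a $\sigma$-split can be computed in time $n^{O(1/\delta)}$.*

**Proof:** For $d=1000$ and all large $N$ there is a $d$-regular graph $F_0$ on $N$ vertices with second eigenvalue at most $d/8$ [9]. By the expander mixing lemma, every set $S$ of at most $N/8$ vertices spans at most $d|S|/8$ edges.

Let $F_1$ be a subgraph with at least half of the edges, and let $h$ be its treewidth. Removing at most eight bags of a tree-decomposition leaves components with at most $N/8$ vertices. Hence $dN/4\le8d(h+1)+dN/8$, so $h+1\ge N/64$.

Obtain $F$ by replacing every vertex of $F_0$ with a path of $d$ vertices, one for each incident edge. Suppose $G$ contains a subdivision of $F$ as in Lemma 3. Give each of the $N$ subdivided paths one of its two proper 2-colorings, independently at random. The coloring extends along a subdivided edge of $F_0$ with probability $1/2$. Choose an outcome in which it extends along at least half of them, and delete the interiors of the others.

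We obtain a bipartite graph in $\mathcal C$ with $O(N\ell^6)$ edges and treewidth at least $N/64-1$. This is impossible when $N$ is a large constant multiple of $\ell^{6/\gamma}$. For this $N$ and large $b$, Lemma 3 therefore gives a split. □

### 3.2 Algorithm AlgEx

Given a decomposition $(H,\eta)$, form $H'$ by adding, for every edge $e=xy$, a new vertex $v_e$ adjacent to $x$ and $y$. A matching of $H'$ *selects* the following particles:

- for each edge $e=xy$ of $H$: the full particle if it contains $xy$, the half at $x$ if it contains $v_ex$, the half at $y$ if it contains $v_ey$, and the interior otherwise;
- $\eta(x)$, if $x$ is unmatched;
- $\eta(xyz)$, if it contains no edge of that triangle.

The selected particles are pairwise anticomplete. Moreover, every independent set is contained in the union of the particles selected by some matching [4, Claims 3.3, 3.7 and 3.8].

A *table* is a list of independent sets of weight at most $c$. It includes $\emptyset$ and has at most one set for each pair of profit and weight. Suppose every particle has a table of its subsets. To *merge* these tables is to list one set for each pair, of weight at most $c$, that is attained by a union of table entries from the particles selected by some matching.

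**Lemma 4** *Tables can be merged with error probability $2^{-r}$ in time polynomial in $n$, $P$, $c$ and $r$.*

**Proof:** We adapt the Pfaffian method for exact matchings [3]. For a particle $A$ put $g_A=\sum_I\xi^{p(I)}\psi^{w(I)}$, summed over its table. Let $g$ be the product of the $g_A$ over the particles selected by the empty matching.

Choosing an edge $f$ of $H'$ brings in one particle and displaces some of those in $g$. Let $\varphi_f$ be the polynomial of the new particle divided by the product of those displaced. The edges of a matching displace disjoint families. So $g\prod_f\varphi_f$, taken over the edges of a matching, equals the product of the $g_A$ over the particles it selects.

Add $|V(H')|$ new vertices adjacent to all other vertices, so that every matching of $H'$ extends to a perfect matching. Put $\varphi_f=1$ on the new edges. Form the skew-symmetric matrix with entries $\pm r_f\varphi_f$, where the $r_f$ are indeterminates.

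The Pfaffian of this matrix times $g$ is a polynomial. Distinct perfect matchings contribute distinct monomials in the $r_f$. Hence the coefficient of $\xi^p\psi^w$ is nonzero exactly when $(p,w)$ is attainable. Substitute random integers for the $r_f$, evaluate at positive integers $\xi,\psi$, and interpolate. To recover a set, delete edges as long as the coefficient stays nonzero. For the matching that remains, choose the table entries by ordinary dynamic programming. □

Put $\sigma=n^{-1/(4b)}$ and take $\delta$ from Theorem 3. We may assume that $n$ is large. Both of our algorithms discard overweight sets and duplicate pairs whenever they arise.

**Algorithm 1** AlgEx$(S)$, for $S\subseteq V$

1. If $S=\emptyset$, return $\{\emptyset\}$.
2. If some $v\in S$ has $|N[v]\cap S|>\delta|S|$, return the sets of AlgEx$(S\setminus\{v\})$ together with the sets $I\cup\{v\}$ for $I$ in AlgEx$(S\setminus N[v])$.
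3. Otherwise compute a $\sigma$-split of $G[S]$ for the uniform measure, with deleted set $X$. For every independent set $I_0\subseteq X$, merge the tables AlgEx$(A\setminus N[I_0])$ of all particles $A$ and add $I_0$ to each entry. Return all sets obtained.

**Theorem 4** *On a bipartite-separable class, AlgEx solves KCG with probability at least $2/3$ in time $2^{O(n^{1-1/(8b)})}(P+c)^{O(1)}$.*

**Proof:** *Correctness.* By induction, AlgEx$(S)$ attains every pair of profit and weight that a feasible subset of $S$ attains. Taking $r=O(n)$ in Lemma 4 makes the total error probability at most $1/3$.

*Time complexity.* A branch of the recursion has $O(\delta^{-1}\log n)$ steps that include a vertex, $O(\log n)$ splits, and at most $n$ steps that exclude a vertex. A split makes $2^{\sigma n}n^{O(1)}$ calls. So the total number of calls is at most $n^{O(\delta^{-1}\log n)}\,2^{O(\sigma n\log n)}$. Each split is computed in time $n^{O(1/\delta)}$, and $1/\delta=n^{1/4}\log^bn$. The bound follows. □

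## 4 Approximation Results

We first make the data small. Guess the $\lceil1/\varepsilon\rceil$ heaviest items of an optimal solution. If it has fewer items, exhaustive search finds it. Let $\omega$ be the least weight among the guessed items. Pack all of them except the least profitable one, which loses at most $\varepsilon\,\mathrm{OPT}$. Remove the guessed items, their neighbors, and all items heavier than $\omega$.

The rest of the optimal solution now leaves a slack of at least $\omega$. It therefore stays feasible when all weights are rounded up to multiples of $\omega/n$. If $\omega=0$, no rounding is needed. Next round the profits down to multiples of $\varepsilon p_{\max}/n$, where $p_{\max}$ is the largest profit of an item of weight at most the original capacity. This loses at most another $\varepsilon\,\mathrm{OPT}$. After rescaling we may assume $c\le n^2$ and $P\le n^2/\varepsilon$.

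The deleted set of a split may carry much of the optimal profit. We deal with this by multiplicative reweighting, with a potential related to the entropy argument in [2]. Put $\sigma=\varepsilon\theta/(8\log n)$, and take $\delta$ from Theorem 3.

**Algorithm 2** AlgApx$(S,\mu,D)$, for $S\subseteq V$ and a positive measure $\mu$

1. Start with the table $\{\emptyset\}$. If $D=0$, return it.
2. While some $v\in S$ has $\mu(N[v]\cap S)>\delta\mu(S)$: add the sets $I\cup\{v\}$ for $I$ in AlgApx$(S\setminus N[v],\mu,D-1)$, and then remove $v$ from $S$.
3. If $S\ne\emptyset$, compute a $\sigma$-split of $G[S]$ for the normalized measure, with deleted set $X$. Then do both of the following:
   - add the sets of AlgApx$(S,\mu',D-1)$, where $\mu'$ is $\mu$ doubled on $X$;
   - add the merge of the tables AlgApx$(A,\mu,D-1)$ of all particles $A$.
4. Return the table.

**Theorem 5** *Let the conflict graph belong to a bipartite-separable class, and let the data be reduced as above. For $\mu\equiv1$ and $D=\lceil\ln n/(\varepsilon\delta)\rceil$, AlgApx$(V,\mu,D)$ returns with probability at least $2/3$ a table containing a $(1-2\varepsilon)$-approximate solution. Its running time is $n^{O(D)}$.*

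**Proof:** *Time complexity.* Every call makes polynomially many recursive calls and computes at most one split. The depth is at most $D$, and the values of $\mu$ are at most $2^D$. By Lemma 4 we can make the total error probability at most $1/3$ within this time.

*Approximation ratio.* We follow some of the calls and assign to each a *target* $I\subseteq S$. The first target is an optimal solution $I^*$. The potential of a call is
$$\Phi=\sum_{v\in I}p_v\ln\frac{\mu(S)}{\mu(v)} .$$
Every term is nonnegative, and initially $\Phi\le p(I^*)\ln n$. Removing vertices outside $I$ from $S$ does not increase $\Phi$. For a nonempty target and $D>0$ there are three cases.

*Case 1: step 2 picks a vertex of $I$.* Let $v$ be the first one. Follow its call with target $I\setminus\{v\}$. The potential drops by at least $\delta\,p(I\setminus\{v\})$.

*Case 2: step 2 picks no vertex of $I$, and $p(I\cap X)\ge4\sigma p(I)$.* Follow the call with $\mu'$ and keep the target. The potential drops by at least $(4\ln2-1)\sigma p(I)\ge\sigma p(I)$.

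*Case 3: otherwise.* Choose a matching whose selected particles cover $I\setminus X$. Follow the calls for these particles $A$, with targets $I\cap A$. We give up the profit $p(I\cap X)\le8\sigma p(I\setminus X)$. The total potential drops by at least $\theta\,p(I\setminus X)$.

The profit given up in all occurrences of Case 3 is thus at most $(8\sigma/\theta)\,p(I^*)\ln n\le\varepsilon p(I^*)$.

In each case the potential drops by at least $\delta$ times the profit passed on to the next level. The total profit of the targets does not increase with the depth. Hence the targets at depth $D$ have total profit at most $p(I^*)\ln n/(\delta D)\le\varepsilon p(I^*)$, and we give these up as well.

By induction from the leaves, each followed call returns a set that weighs no more than its target. Its profit is at least that of the target minus what was given up in that call and below it. Applying this to the first call proves the theorem. □

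After rescaling $\varepsilon$, Theorems 4 and 5 give Theorem 1(a).

**Remark.** The algorithms use the class only through heredity and Theorem 3. By Lemma 3 they also work for graphs with no induced subdivision of a fixed graph of maximum degree three.

## 5 All Other Hereditary Classes

We reduce from the following *cut problem*. The input is a graph $F$ without isolated vertices, with positive integer edge costs $\kappa$, nonnegative integer vertex profits $q$ and weights $w$, and a capacity $c$. The task is to maximize $q(Y)-\kappa(\partial Y)$ subject to $w(Y)\le c$, where $\partial Y$ is the set of edges leaving $Y$.

**Lemma 5** *Let $\mathcal C$ be hereditary and not bipartite-separable, and let $0<\gamma<1/10$. For infinitely many $m$ there is a bipartite graph $B\in\mathcal C$ with at most $m$ edges and $2m$ vertices that has the following property.*

*Given $B$, every cut instance with $|V(F)|+|E(F)|\le m^{1-3\gamma}$ can be transformed in randomized polynomial time into a KCG instance on an induced subgraph of $B$. The capacity is unchanged, the optimal value is shifted by a known number, and $P\le q(V(F))+2m\max_u\kappa(\partial u)$.*

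**Proof:** For arbitrarily large $m$, the class contains a bipartite graph with $m$ edges, no isolated vertices and treewidth at least $m^{1-\gamma}$. By [7], it has an induced subgraph $B$ whose balanced separators all have size $\Omega(m^{1-\gamma})$. A separator is balanced if every remaining component has at most two thirds of the vertices.

Korhonen and Lokshtanov [12, Theorem 1.1] give a randomized polynomial algorithm that takes $B$ and a graph $F'$. It returns an induced minor model of $F'$ in $B$, or a balanced separator of size
$$O\big(\log|V(B)|\cdot\sqrt{|V(F')|+|E(F')|}\cdot\sqrt{|E(B)|}\big).$$
Let $F'$ be $F$ with every edge subdivided three times. The displayed bound is $o(m^{1-\gamma})$, so we obtain a model.

For each edge $uv$ of $F$, keep only a shortest path through its three subdividing branch sets. Add its first vertex to the branch set of $u$ and its last vertex to that of $v$. We get an induced subgraph consisting of pairwise anticomplete connected sets $K_u$, each containing an edge. For every edge $uv$ it has a *thread*: a path with at least two edges from $K_u$ to $K_v$ whose inner vertices have degree two.

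Give cost $\kappa(uv)$ to every edge of the thread of $uv$, and cost $\kappa(\partial u)$ to every edge inside $K_u$. Let $C_0$ be the total cost. Choose $r_u\in K_u$ on the left side of the bipartition. The profit of a vertex is the total cost of its incident edges, plus $q_u$ if it is $r_u$. The weight of $r_u$ is $w_u$, and all other weights are zero.

Let $I$ be independent, and put $Y=\{u:r_u\in I\}$. Then $I$ has weight $w(Y)$. Its profit is $C_0+q(Y)$ minus the cost of the *uncovered* edges, those with no end in $I$. Define the *type* of a vertex to be its own side if it is in $I$, and the opposite side otherwise. The uncovered edges are exactly those whose ends have different types.

If $K_u$ contains both types, it contains an uncovered edge, which pays for all edges of $F$ at $u$. If $K_u$ and $K_v$ each have a single type and $uv\in\partial Y$, then their thread has an uncovered edge. So the uncovered edges cost at least $\kappa(\partial Y)$.

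Conversely, given $Y$, let $K_u$ have the left type for $u\in Y$ and the right type otherwise. Keep the type constant along the threads of edges outside $\partial Y$. On every other thread change the type once, at an edge where this leaves both ends outside $I$. One of any two consecutive edges has this property. The resulting set is independent and has profit $C_0+q(Y)-\kappa(\partial Y)$. □

In both proofs below we use $B$ as advice. A randomized algorithm with advice and running time $2^{o(s)}$ for 3-SAT yields circuits of size $2^{o(s)}$, by amplifying and then fixing the random bits. It therefore suffices to obtain such an algorithm for infinitely many $s$.

**Theorem 6** *Let $\mathcal C$ be hereditary and not bipartite-separable. Under the non-uniform ETH, KCG on $\mathcal C$ has no randomized algorithm with running time $2^{O(n^{1-\gamma_0})}(P+c)^{O(1)}$ for any $\gamma_0>0$.*

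**Proof:** We may assume $\gamma_0<1$. Put $\gamma=\gamma_0/10$, take $m$ from Lemma 5, and let $s=\lfloor m^{1-5\gamma}\rfloor$. The standard reduction through Not-All-Equal 3-SAT turns a formula of size $s$ into a Max Cut instance $F_0$ with $O(s)$ vertices and edges. After adding isolated vertices, partition $V(F_0)$ into groups $0,\dots,K-1$ of size $g=\lceil s^\gamma\rceil$.

The graph $F$ has two copies $u^0,u^1$ of every vertex $u$. For every edge $uv$ of $F_0$ it has edges $u^0v^1$ and $u^1v^0$ of cost 1. Within each group, join all pairs of copies other than the pairs $u^0u^1$ by edges of cost $M=2|E(F_0)|+1$. Costs of parallel edges are added.

A copy in group $j$ has weight $(2g+1)^j$, and $c=\sum_jg(2g+1)^j$. Put $q=M'w$, where $M'$ is one more than the total cost.

An optimal $Y$ has $w(Y)=c$, so it contains exactly $g$ copies from every group. The edges of cost $M$ in a group then contribute $M(g^2-h)$, where $h$ counts the vertices of the group with exactly one copy in $Y$. Hence an optimal $Y$ contains exactly one copy of every vertex, and so defines a cut of $F_0$. The edges of cost 1 contribute twice the number of uncut edges. Thus the optimal value determines the maximum cut.

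The graph $F$ has size $O(s^{1+\gamma})=o(m^{1-3\gamma})$, so Lemma 5 applies. The KCG instance has $n\le2m$ and $\log(P+c)=O(s^{1-\gamma}\log s)$. The assumed algorithm would solve it in time $2^{o(s)}$. □

**Theorem 7** *Let $\mathcal C$ be hereditary and not bipartite-separable. Under the non-uniform ETH and the SSEH, there is no constant $b$ for which KCG on $\mathcal C$ has a randomized approximation scheme with running time $2^{(\varepsilon^{-1}\log n)^{b}}$ times a polynomial in the input length.*

**Proof:** By the SSEH there is a constant $a\ge1$ such that a formula of size $s$ reduces to a $d$-regular graph $F_0$ on $N$ vertices, with $Nd\le s^a$ and with the gap stated in Section 1. Assume $b\ge1$ and put $\gamma=1/(20ab)$. Take $m$ from Lemma 5, and let
$$s=\lfloor m^{1/(2a)}\rfloor,\qquad t=\lfloor m^{1-4\gamma}/(Nd)\rfloor .$$

We use the expander replacement of [16]. Replace every vertex of $F_0$ by a *cloud* of $dt$ vertices. Replace every edge by $t$ edges of cost 1, in such a way that each new vertex receives exactly one of them. On each cloud place a bounded-degree expander. Choose its constant edge cost so that cutting off any set $A$ of at most half the cloud costs at least $4|A|$. All profits and weights are 1, and $c=\beta Ndt$.

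Some optimal $Y$ is a union of clouds. Indeed, round each cloud to its majority, and suppose this changes $h$ vertices. We save at least $4h$ inside the clouds and lose at most $2h$ in profit and outer edges. The capacity is exceeded by at most $h$, and the excess is a multiple of $dt$. Dropping whole clouds to remove the excess loses at most another $2h$.

Adding a cloud never decreases the objective. So the optimal value is
$$t\Big(d\beta N-\min_{|Z|=\beta N}|\partial Z|\Big),$$
where $Z$ ranges over vertex sets of $F_0$. The two cases of the SSEH therefore differ by at least $td\beta N/3=\Omega(m^{1-4\gamma})$.

The new graph has size $O(m^{1-4\gamma})$, so Lemma 5 applies, and it gives $P=O(m)$. Running the scheme with $\varepsilon=m^{-5\gamma}$ distinguishes the two cases in time $2^{O(m^{6\gamma b})}=2^{o(s)}$. □

Theorems 6 and 7 prove Theorem 1(b).
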